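# Tracking Demand Shocks: A Short Proof of the Regret Bounds for Weighted Majority Newsvendor Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the two regret bounds of O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) for the Weighted Majority Newsvendor Shifting algorithm. As in their work, demands and expert predictions lie in a known interval. Newsvendor regret obeys a weighted triangle inequality, which replaces both the term-by-term treatment of the profit function and the case analysis for simulated experts. What remains is a standard telescoping product. The algorithm and constants are unchanged, and the proof covers every salvage value from zero up to the purchase cost, whereas the original requires zero salvage value.

**Keywords:** *Newsvendor Problem; Demand Shocks; Expert Advice; Weighted Majority; Shifting Regret; Salvage Value.*

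## 1 Introduction and Motivation

A newsvendor commits to an order before learning the demand, and pays for a mistake in either direction. When the decision is repeated, past demands can guide the next order. After a demand shock, however, that history is misleading, and an ordering rule is useful only if it recovers quickly.

O'Neil, Zhao, Sun, Chaudhary, and Wei (2008) address this situation with an algorithm called Weighted Majority Newsvendor Shifting (WMNS). Assuming a known demand range and no salvage value, they prove two guarantees. The first compares WMNS with any expert over any run of consecutive periods. The second, their main theorem, compares it with a clairvoyant seller who may change the order quantity a limited number of times. Their argument handles the terms of the profit function separately and then considers three possible positions of the demand. They point out that it fails once leftover stock has value, although all of their experiments use a positive salvage value.

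In this paper, we prove both guarantees with the same constants and the same range assumption, for any salvage value between zero and the purchase cost. We treat regret as an asymmetric distance between the order and the demand. One inequality for this distance controls both the averaging of predictions and the rounding of an order to a simulated expert. One estimate for an expert's share of the total weight then shows both that the share cannot become too small and that it grows when the expert does much better than WMNS. The proof uses no outside result beyond two elementary inequalities for the exponential function.

## 2 Literature Review

Section 2.1 discusses earlier guarantees for the repeated newsvendor problem. Section 2.2 identifies the ideas from machine learning on which our proof draws.

### 2.1 Newsvendor Problem with Changing Demand

The closest work is O'Neil et al. (2008), from which we take the algorithm, the simulated experts, and the bounds. It builds on O'Neil and Chaudhary (2008), and related treatments appear in O'Neil (2009) and O'Neil, Zhao, Sun, and Wei (2016). We were unable to consult the full texts of these last three works. Our comparison is therefore with the proof in O'Neil et al. (2008), the simplest earlier proof of these bounds known to us, and we claim no priority for the extension to salvage values.

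Other authors study different algorithms. For example, Levina, Levin, McGill, Nediak, and Vovk (2010) apply the weak aggregating algorithm to perishable inventory, and Zhang, Vovk, and Zhang (2014) compete with strategies that switch between order quantities. Lugosi, Markakis, and Neu (2017) bound the tracking regret of a fixed-share policy under censored demand. These guarantees do not apply to WMNS.

### 2.2 Machine Learning and Expert Advice Problems

The multiplicative update, the rule that very small weights are not reduced, and the comparison of one weight with the total are due to Littlestone and Warmuth (1994). We organize that comparison as a one-period inequality for a normalized weight, as Cesa-Bianchi, Gaillard, Lugosi, and Stoltz (2012) do for the fixed-share algorithm of Herbster and Warmuth (1998).

We also view an ignored expert as one who is charged zero loss. This device is known as *freezing* in learning with partial information (Allenberg, Auer, Györfi, and Ottucsák 2006). Lykouris, Sridharan, and Tardos (2018) note that freezing yields guarantees against shifting comparators.

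Finally, newsvendor regret is a multiple of the quantile loss of Koenker and Bassett (1978). Its convexity and triangle inequality are well known, and Biau and Patra (2011) use both in combining quantile forecasts. Our contribution is to reduce the analysis of WMNS to a few lines with these tools.

## 3 Algorithm Description and Theoretical Bounds

There are $t$ periods. An item costs $c$, sells for $r$, and is salvaged for $s$ if unsold. Each unit of unmet demand costs a further $c_u$. Ordering $x$ when the demand is $d$ thus earns

$$Profit(d,x)=r\min\{d,x\}-cx-c_u\max\{0,d-x\}+s\max\{0,x-d\}.$$

Let $[m,M]$ be the demand range, and put

$$a=r-c+c_u,\qquad b=c-s,\qquad \mathbf C=(M-m)\max\{a,b\}.$$

Throughout, we assume $a\ge 0$ and $0\le s\le c$, so that ordering exactly the demand is optimal. We also assume $\mathbf C>0$, since the algorithm divides by it. The parameters $\beta$ and $\delta$ lie in $(0,1)$. (O'Neil et al. also allow the value 1, at which their bounds have a zero denominator.)

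The *regret* of the order $x$ is $Profit(d,d)-Profit(d,x)$. It equals $a(d-x)$ when $x\le d$ and $b(x-d)$ when $x\ge d$. In other words, it is $\rho(x-d)$, where

$$\rho(z)=\max\{-az,\;bz\}. \tag{1}$$

For $x,d\in[m,M]$ the regret lies in $[0,\mathbf C]$. The property that drives the analysis is the weighted triangle inequality

$$\rho\Big(\sum_i\alpha_i z_i\Big)\le\sum_i\alpha_i\,\rho(z_i)\qquad\text{whenever all }\alpha_i\ge0. \tag{2}$$

To see this, multiply each of $-az_i\le\rho(z_i)$ and $bz_i\le\rho(z_i)$ by $\alpha_i$ and sum over $i$.

We now restate the algorithm. A superscript $(j)$ marks the period when needed.

**Algorithm WMNS**

**Step 1. Initialize.** Give each of the $n$ experts the weight $w_i=1$. Then carry out Steps 2 and 3 in every period.

**Step 2. Order.** Each expert $i$ predicts some $x_i\in[m,M]$. Call $p_i=w_i/\sum_{l}w_l$ the *share* of expert $i$, and let $\mathcal U=\{i:p_i>\delta/n\}$. Order

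$$\gamma=\frac{\sum_{i\in\mathcal U}p_ix_i}{\sum_{i\in\mathcal U}p_i}.$$

**Step 3. Update.** Observe the demand $d$. Define the *charge* $\lambda_i=\min\{1,\rho(x_i-d)/\mathbf C\}$ for $i\in\mathcal U$, and $\lambda_i=0$ for $i\notin\mathcal U$. Multiply each $w_i$ by $1-(1-\beta)\lambda_i$.

The weights stay positive because every factor is at least $\beta$. The set $\mathcal U$ is nonempty because some share is at least $1/n$.

### 3.1 Shifting Target/Demand Shocks

An expert whose share is at most $\delta/n$ is not charged. As a result, no share ever falls below $\beta\delta/n$, and a share can grow by at most a factor of $n/(\beta\delta)$ over any run of periods. Regret suffered by WMNS pushes a share up, and only the expert's own regret pushes it down. The first theorem balances these two effects. All remaining proofs are given in the appendices.

**Theorem 1** *Suppose that $0\le s\le c$ and that all demands and predictions lie in $[m,M]$. Then for every set $I$ of consecutive periods and every expert $i$,*

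$$\sum_{j\in I}\rho\big(\gamma^{(j)}-d^{(j)}\big)\le\frac{\mathbf C\ln\frac{n}{\beta\delta}+\ln\frac1\beta\,\sum_{j\in I}\rho\big(x_i^{(j)}-d^{(j)}\big)}{(1-\beta)(1-\delta)}. \tag{3}$$

The two sums are the regrets of WMNS and of expert $i$ during $I$. With $s=0$, this is Theorem 1 of O'Neil et al. (2008).

### 3.2 Simulating Experts

When no advice is available, O'Neil et al. cut $[m,M]$ into $n$ buckets of width $\Delta=(M-m)/n$. Simulated expert $i$ predicts, in every period,

$$x_i=m+i\Delta-\frac{c\,\Delta}{r+c_u}. \tag{4}$$

They obtain this point from the minimax regret order of Vairaktarakis (2000). We use only the formula, and we keep it unchanged when $s>0$.

**Lemma 1** *Suppose that $0\le s\le c$. For every order quantity $q$ there is a simulated expert $i$ such that, for all $d\in[m,M]$,*

$$\rho(x_i-d)\le\rho(q-d)+\varepsilon,\qquad\text{where }\ \varepsilon=\frac{c(M-m)(r-c+c_u)}{n(r+c_u)}.$$

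The reason is that replacing $q$ by $x_i$ costs at most $\rho(x_i-q)$, wherever the demand falls.

### 3.3 Simulated Expert Regret Bounds

The benchmark for the main theorem knows all demands in advance but has few opportunities to react to them.

**Definition 1** *A $k$-block strategy divides the $t$ periods into at most $k$ blocks of consecutive periods and uses one order quantity in each.* SSTOPT *is a $k$-block strategy with the largest total profit, or equivalently the smallest total regret, on the given demands.*

**Theorem 2** *Suppose that $0\le s\le c$, that all demands lie in $[m,M]$, and that* WMNS *uses the $n$ simulated experts in (4). Then*

$$\mathsf{WMNS}_{TotalRegret}\le\frac{k\,\mathbf C\ln\frac{n}{\beta\delta}}{(1-\beta)(1-\delta)}+\frac{\ln\frac1\beta\;c(M-m)(r-c+c_u)\,t}{n(r+c_u)(1-\beta)(1-\delta)}+\frac{\ln\frac1\beta\;\mathsf{SSTOPT}_{TotalRegret}}{(1-\beta)(1-\delta)}. \tag{5}$$

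With $s=0$, this is Theorem 2 of O'Neil et al. (2008). Write $K=\ln(1/\beta)/\big((1-\beta)(1-\delta)\big)$. Dividing (5) by $t$ gives the following long-run guarantee.

**Corollary 1** *Under the assumptions of Theorem 2, fix $k$ and $n\ge Kc(M-m)(r-c+c_u)/(r+c_u)$. Then the average regret per period of* WMNS *is at most*

$$1+K\cdot\mathsf{SSTOPT}_{TotalRegret}/t+O(1/t).$$

The corresponding corollary in O'Neil et al. (2008) sets $n$ to the reciprocal of this threshold, which appears to be a misprint.

## 4 Proof Comparison and Consequences

### 4.1 Proof Comparison

Table 1 shows how each part of the original argument is handled here.

| Task | O'Neil et al. (2008) | This paper |
|---|---|---|
| Regret of the averaged order | Four-term expansion, with one inequality for minima and another for maxima | Inequality (2) |
| Cost of simulating experts | Minimax regret result and three demand cases, each with its own worst static order | Inequality (2) |
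| Evolution of the weights | Separate multi-period bounds for the total weight and for one weight | Product of inequality (7) |
| Lower limit on the weights | Separate property of the algorithm | Read from inequality (7) |
| Salvage values covered | $s=0$ | $0\le s\le c$ |

Table 1: The steps of the two proofs. Inequality (7) appears in Appendix A.

Both proofs rest on the weighted majority principle. Both use the same two exponential inequalities and the fact that $\mathcal U$ holds at least $1-\delta$ of the weight. The middle two weight-related rows are thus savings in bookkeeping. The main simplification is in the first two rows, where two separate newsvendor calculations become instances of one inequality.

### 4.2 Effect of Salvage Value

Salvage adds the concave term $-s\max\{0,x-d\}$ to the regret. Taken alone, this term behaves the wrong way under averaging, which is the obstacle reported in Appendix A of O'Neil et al. (2008). However, the revenue, shortage, and salvage terms all bend at the same point $x=d$, and their combined slope rises there by $a+b\ge0$. Collecting the terms first, as in (1), removes the obstacle.

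### 4.3 Effect of Demand Range

Formula (1) also suggests a small change to the algorithm for demands outside $[m,M]$. The next result is not needed for Theorems 1 and 2.

**Corollary 2** *Suppose that $0\le s\le c$, and modify Step 3 by replacing the demand with the nearest point of $[m,M]$. Then (3) holds for arbitrary demands, with predictions still in $[m,M]$. With the simulated experts, (5) also holds for arbitrary demands, provided that* SSTOPT *is restricted to orders in $[m,M]$.*

## 5 Concluding Remarks

We have proved the regret bounds for WMNS from a weighted triangle inequality and a one-period estimate for an expert's share. For demands in the known range, the argument gives the original constants and allows any salvage value from zero to the purchase cost.

Two directions seem worth pursuing. First, the proof of Theorem 1 uses only the convexity and boundedness of the regret, so it is a natural starting point for models with several products. Second, WMNS needs to observe the full demand, and it would be useful to have an equally short analysis for a seller who observes only sales.

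## A Proof of Theorem 1

Fix a period, and let $\bar\lambda=\sum_i p_i\lambda_i$ be the average charge. The experts outside $\mathcal U$ each hold a share of at most $\delta/n$, so $P=\sum_{i\in\mathcal U}p_i\ge1-\delta$. Since $\gamma-d=\sum_{i\in\mathcal U}(p_i/P)(x_i-d)$ and no regret exceeds $\mathbf C$, inequality (2) gives

$$\rho(\gamma-d)\le\sum_{i\in\mathcal U}\frac{p_i}{P}\,\rho(x_i-d)=\frac{\mathbf C\bar\lambda}{P}\le\frac{\mathbf C\bar\lambda}{1-\delta}. \tag{6}$$

By Step 3, the next share $p_i'$ of any expert satisfies

$$\frac{p_i'}{p_i}=\frac{1-(1-\beta)\lambda_i}{1-(1-\beta)\bar\lambda}\ \ge\ \beta^{\lambda_i}\,e^{(1-\beta)\bar\lambda}. \tag{7}$$

In the numerator we used that the convex function $\beta^\lambda$ lies below its chord on $[0,1]$. In the denominator, which is positive, we used $1-y\le e^{-y}$.

By (7), a share can fall only when it is charged, hence only when it exceeds $\delta/n$, and it then keeps at least a fraction $\beta$ of its value. Shares start at $1/n$, so they always lie in $[\beta\delta/n,\,1]$. The product of the ratios $p_i'/p_i$ over $I$ therefore telescopes to at most $n/(\beta\delta)$. Taking logarithms in (7) and summing,

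$$(1-\beta)\sum_{j\in I}\bar\lambda^{(j)}\le\ln\frac{n}{\beta\delta}+\ln\frac1\beta\,\sum_{j\in I}\lambda_i^{(j)}.$$

Multiply by $\mathbf C$, and apply (6) on the left and $\mathbf C\lambda_i\le\rho(x_i-d)$ on the right. Dividing by $(1-\beta)(1-\delta)$ gives (3). ∎

## B Proof of Lemma 1

Moving $q$ to the nearest point of $[m,M]$ does not increase $\rho(q-d)$ for any $d\in[m,M]$. We may thus assume that $q$ lies in a bucket $[m+(i-1)\Delta,\;m+i\Delta]$. Since $r+c_u=a+c$, formula (4) gives

$$-\frac{c\Delta}{a+c}\le x_i-q\le\frac{a\Delta}{a+c}.$$

As $0\le b\le c$, formula (1) yields $\rho(x_i-q)\le ac\Delta/(a+c)=\varepsilon$. By (2),

$$\rho(x_i-d)\le\rho(q-d)+\rho(x_i-q)\le\rho(q-d)+\varepsilon.\qquad∎$$

## C Proof of Theorem 2

On each block of SSTOPT, apply Theorem 1 to the expert that Lemma 1 provides for that block's order. There are at most $k$ blocks, and their lengths sum to $t$. Adding the inequalities,

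$$(1-\beta)(1-\delta)\,\mathsf{WMNS}_{TotalRegret}\le k\,\mathbf C\ln\frac{n}{\beta\delta}+\ln\frac1\beta\,\big(\varepsilon t+\mathsf{SSTOPT}_{TotalRegret}\big),$$

which is (5). ∎

## D Proof of Corollary 2

Let $\hat d$ be the point of $[m,M]$ nearest to $d$. The modified algorithm is WMNS run on the demands $\hat d^{(j)}$. For those demands, (3) holds, and (5) holds with any $k$-block strategy in place of SSTOPT.

If $x\in[m,M]$, then $x-\hat d$ and $\hat d-d$ never have opposite signs, so

$$\rho(x-d)=\rho(x-\hat d)+\rho(\hat d-d).$$

Returning to the true demands therefore adds the same amount $E\ge0$ to the regret of the algorithm and to that of its competitor. The left side of each bound grows by $E$ and the right side by $KE$. Since $\ln(1/\beta)\ge1-\beta$, we have $K\ge1$, and both bounds are preserved. ∎
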